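# Dimension Lower Bounds for Relations Between Conditional von Neumann Entropy and Quantum Expectations of $\ell_\alpha$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Iwata found the largest expectation of $\ell_\alpha$-norm at a fixed conditional Shannon entropy for $\alpha\ge\frac12$, and binary side information attains it. We show that this result has no finite-dimensional quantum counterpart. Fix an alphabet size $n\ge2$ and a conditional von Neumann entropy in $(0,\ln n)$. For the sandwiched version with $\alpha\in(\frac12,1)\cup(1,\infty)$, and for the Petz version with $\alpha\in(\frac12,1)$, side information of quantum dimension $d\ge3$ misses the supremum by at least $d^{-K}$. Here $K$ does not depend on $d$, and any finite classical register may be added. For the Petz version with $\alpha\in(0,\frac12]$, we prove weaker positive gaps. As an application, under a uniform input and at a fixed Holevo information in $(0,\ln n)$, no finite-dimensional classical-quantum channel minimizes Gallager's $E_0$ function at a given nonzero parameter, or the random coding exponent at a given rate below that information.

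## I. Introduction

Sharp comparisons between information measures usually come with small extremal examples. For binary-input symmetric channels of a given capacity, the binary symmetric channel minimizes Gallager's $E_0$ function on $(-1,1]$ [2]. Sakai and Iwata [1] extended this to $n$-ary alphabets by maximizing $\mathbb E[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$ at a fixed $H(X\mid Y)$, and later treated two Rényi orders [3]. Classical conditioning takes the convex hull of a planar set, so two values of $Y$ suffice on the boundary.

This paper asks how far that description extends when $Y$ is a quantum system. Theorem 3 shows that the upper boundary is not attained in any finite dimension, at any interior point, for the sandwiched orders $\alpha\in(\frac12,1)\cup(1,\infty)$ and the Petz orders $\alpha\in(0,1)$. It also bounds the gap from below, by an inverse power of the dimension when $\alpha>\frac12$. In that range, accuracy $\varepsilon$ requires $\Omega(\log(1/\varepsilon))$ qubits, even for binary $X$. Section III-A gives the consequences for channels under a uniform input. Section III-B shows that the sandwiched orders $\frac12$ and $\infty$ are true exceptions.

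The problem of bounding the dimension of a quantum conditioning system was studied by Beigi and Gohari [4]. The closest negative results concern von Neumann quantities:

- Ahmed and Smith [5] exhibit a state whose squashed entanglement is attained by no finite extension. They enlarge an arbitrary extension to a strictly better one.
- Wolff et al. [6] give optimizations in which the quantum dimension must diverge even when classical storage is free.
- The paper [7] bounds the dimension needed for accuracy $\varepsilon$ with ternary sources, using instances that change with $\varepsilon$.

Our bounds are quantitative for a single fixed instance, and they hold at every interior point of the boundary.

We use two perturbations, one adding new directions and one filling existing directions. Both exploit the infinite slope of $-t\ln t$ at zero, a device known from work on quantum capacities [8]. The main step is to combine them into a dimension-free recursion for the eigenvalues of any nearly optimal state.

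## II. Preliminaries

### A. Ensembles and their information measures

Fix $n\ge2$. An *ensemble* is a tuple $\omega=(\omega_1,\dots,\omega_n)$ of positive semidefinite matrices on a common finite-dimensional space. Write $\bar\omega=\sum_x\omega_x$. If $\operatorname{Tr}\bar\omega=1$, the ensemble is *normalized* and describes the state $\omega_{XY}=\sum_x|x\rangle\langle x|\otimes\omega_x$. With $S(Z)=-\operatorname{Tr}Z\ln Z$, the conditional von Neumann entropy is
$$H(\omega)=\sum_xS(\omega_x)-S(\bar\omega).$$

Throughout, $\rho=1/\alpha-1$ is Gallager's parameter. The expectation of $\ell_\alpha$-norm has two standard quantum versions:
$$N_\alpha(\omega)=\operatorname{Tr}\Big(\sum_x\omega_x^\alpha\Big)^{1/\alpha},\qquad \tilde N_\alpha(\omega)=\operatorname*{opt}_\sigma\Big(\sum_x\operatorname{Tr}\big(\omega_x^{1/2}\sigma^{\rho}\omega_x^{1/2}\big)^\alpha\Big)^{1/\alpha}.$$
We use the *Petz version* $N_\alpha$ for $\alpha\in(0,1)$. In the *sandwiched version* $\tilde N_\alpha$, opt is the maximum over density matrices if $\alpha\in[\frac12,1)$, and the infimum over invertible density matrices if $\alpha>1$. The limit $\tilde N_\infty$ is the optimal probability of guessing $X$. The letter $F$ denotes either version.

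We use the following standard facts [10, Ch. 5].

- For normalized $\omega$, the number $\rho^{-1}\ln F(\omega)$ is the corresponding optimized conditional Rényi entropy. Like $H(\omega)$, it lies in $[0,\ln n]$.
- Both $H$ and $F$ are homogeneous of degree one and additive under direct sums.
- Both are unchanged by relabeling $x$ or embedding the space in a larger one.

For $\alpha<1$ we have
$$N_\alpha(\omega)=\max_{\tau\ge0}\Big[\frac1\alpha\sum_x\operatorname{Tr}\omega_x^\alpha\tau^{1-\alpha}-\rho\operatorname{Tr}\tau\Big],\tag{1}$$
$$\tilde N_\alpha(\omega)=\max_{\tau\ge0}\Big[\frac1\alpha\sum_x\operatorname{Tr}\big(\tau^{\rho/2}\omega_x\tau^{\rho/2}\big)^\alpha-\rho\operatorname{Tr}\tau\Big].\tag{2}$$
Formula (1) is Young's trace inequality, with equality at $\tau=(\sum_x\omega_x^\alpha)^{1/\alpha}$. Formula (2) follows by writing $\tau=t\sigma$ and maximizing over $t\ge0$.

Call $\omega$ *isospectral* if all the $\omega_x$ have the same eigenvalues. The *symmetrization* of $\omega$ has components $\frac1n\bigoplus_{y}\omega_{x+y}$, with indices modulo $n$. It is isospectral, has the same $H$ and $F$, and multiplies the dimension by $n$.

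### B. The classical bound and channel duality

Let $\boldsymbol v_n(p)=(1-(n-1)p,p,\dots,p)$ for $p\in[0,\frac1n]$.

**Theorem 1** ([1, Theorem 4 and Fact 1]). *Let $\alpha\in[\frac12,1)\cup(1,\infty)$. The maximum of $\mathbb E[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$ subject to $H(X\mid Y)=h$ is the value $L^\alpha_{\max}(h)$ of the upper concave envelope of the curve $p\mapsto(H(\boldsymbol v_n(p)),\|\boldsymbol v_n(p)\|_\alpha)$. A binary $Y$ attains it.*

**Theorem 2** (Renes [9, Theorem 2]). *Let $\omega$ be an ensemble on $\mathbb C^D$ with $\operatorname{Tr}\omega_x=1/n$ for all $x$. There is a normalized ensemble $\omega^\perp$ on $\mathbb C^{nD}$ such that*
$$H(\omega^\perp)=\ln n-H(\omega),\qquad \tilde N_{\alpha'}(\omega^\perp)=n^{-\rho}\tilde N_\alpha(\omega)$$
*whenever $\alpha\in[\frac12,1)\cup(1,\infty]$ and $1/\alpha+1/\alpha'=2$.*

## III. Bounds with Side Information of Limited Quantum Dimension

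An ensemble has *quantum dimension at most $d$* if it is a finite direct sum of ensembles of dimension at most $d$. This models a $d$-level system together with a finite classical register of any size. Define
$$L_d(h)=\sup\{F(\omega):\ \omega\text{ normalized, of quantum dimension at most }d,\ H(\omega)=h\},$$
and let $L_\infty(h)=\sup_dL_d(h)$. The case $d=1$ is classical, so $L_1=L^\alpha_{\max}$ in the range of Theorem 1.

In Lemmas 1–6, we fix $h\in(0,\ln n)$ and take either $F=N_\alpha$ with $\alpha\in(0,1)$ or $F=\tilde N_\alpha$ with $\alpha\in(\frac12,1)$. The letter $C$ denotes positive constants that depend only on $n$, $h$ and $F$. Its value may change between occurrences.

**Lemma 1.** *There are $a\in\mathbb R$ and $b>0$ such that $a+bh=L_\infty(h)$ and*
$$\Phi(\omega):=a\operatorname{Tr}\bar\omega+bH(\omega)-F(\omega)\ge0\tag{3}$$
*for every ensemble $\omega$ of every finite dimension.*

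*Proof.* By additivity, $L_\infty$ is concave on $[0,\ln n]$. Take a supporting line at $h$. Homogeneity then gives (3).

We have $L_\infty\le n^\rho=L_\infty(\ln n)$, so $b>0$ follows once we show $L_\infty(h)<n^\rho$. Let $\pi$ be the uniform state of $X$, and let $\mathsf D_\alpha$ be the Rényi divergence corresponding to $F$. For normalized $\omega$,
$$n^{-\rho}F(\omega)=\exp\big(-\rho\min_\sigma\mathsf D_\alpha(\omega_{XY}\|\pi\otimes\sigma)\big).$$
Data processing under the optimal binary test, followed by Pinsker's inequality for Rényi divergences [11], gives $\mathsf D_\alpha\ge\frac\alpha2\|\omega_{XY}-\pi\otimes\sigma\|_1^2$. Conditional entropy is continuous in trace norm, uniformly in the dimension of $Y$ [12]. Hence $F(\omega)\to n^\rho$ forces $H(\omega)\to\ln n$. ∎

For $Z\ge0$, let $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots$ be its eigenvalues, continued by zeros. Put
$$G_m(Z)=\sum_{j=1}^m\ln(1+\lambda_j(Z)).$$
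We write $\mathbf 1$ for the identity matrix. We will use Horn's inequality for singular values [13],
$$\prod_{j\le m}s_j(AB)\le\prod_{j\le m}s_j(A)s_j(B),$$
and the following routine facts.

**Lemma 2.** *Let $Z,U,V\ge0$, and let $P$ be a projection of rank $m$.*

1. *$\operatorname{Tr}P\ln(\mathbf 1+Z)\le G_m(Z)$.*
2. *If $0\le\Delta\le c\mathbf 1$ with $c\ge1$, then $S(Z+\Delta)\ge S(Z)-\operatorname{Tr}\Delta\ln(\mathbf 1+Z)-(1+\ln c)\operatorname{Tr}\Delta$.*
3. *$S(Z)-G_m(Z)-m\le S(Z+P)\le S(Z)$.*
4. *Let $0<\theta<1$. If $\prod_{j\le l}\lambda_j(Z)\le\prod_{j\le l}\lambda_j(U)^\theta\lambda_j(V)^{1-\theta}$ for all $l$, then $G_l(Z)\le\theta G_l(U)+(1-\theta)G_l(V)$ for all $l$.*

*Proof.* Part 1 is Ky Fan's maximum principle.

Concavity of $S$ gives $S(Z+\Delta)-S(Z)\ge-\operatorname{Tr}\Delta\ln(Z+\Delta)-\operatorname{Tr}\Delta$. Part 2 follows because $Z+\Delta\le c(\mathbf 1+Z)$ and the logarithm is operator monotone.

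Parts 1 and 2 give the left inequality of part 3. Operator monotonicity also gives $S(Z+P)\le S(Z)+S(P)$, and $S(P)=0$.

For part 4, apply the increasing convex function $t\mapsto\ln(1+e^t)$ to the weak majorization of the logarithms, and then use its convexity term by term. ∎

In Lemmas 3–6, $\omega$ is a nonzero isospectral ensemble, not necessarily normalized, with
$$\Phi(\omega)\le1.\tag{4}$$
For $F=N_\alpha$, let $\tau=(\sum_x\omega_x^\alpha)^{1/\alpha}$. For $F=\tilde N_\alpha$, let $\tau$ maximize (2) on the support of $\bar\omega$. Extended by zero, $\tau$ remains a maximizer on any larger space. For $k\ge0$, set
$$p_k=n^{-k}G_{n^k}(\omega_1),\qquad r_k=n^{-k}G_{n^k}(\bar\omega),\qquad t_k=n^{-k}G_{n^k}(\tau).$$

Let $\Lambda=\bigoplus_x\omega_x$ and $J=[\mathbf 1\ \cdots\ \mathbf 1]$. Then $\bar\omega=J\Lambda J^*$, so $\lambda_j(\bar\omega)\le n\lambda_j(\Lambda)$. Also $G_{nm}(\Lambda)=nG_m(\omega_1)$. These observations and the definitions give
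$$p_{k+1}\le p_k\le np_{k+1},\qquad p_k\le r_k\le np_k+\ln n,\qquad r_0\le p_0+\ln n.\tag{5}$$

The next lemma says that the leading eigenspaces of the $\omega_x$ cannot nearly coincide. If they did, tilting them into new directions would violate (3).

**Lemma 3.** *Let $\beta=\rho$ for $F=N_\alpha$ and $\beta=0$ for $F=\tilde N_\alpha$. Then*
$$p_k-r_{k+1}\le\beta(r_k-p_k)+C.$$

Conversely, each $\omega_x$ must have weight where $\tau$ is large. Otherwise, filling those directions would violate (3).

**Lemma 4.** *$t_k\le p_k+C\ln(2+p_k)$.*

The third estimate connects $\bar\omega$ with $\tau$.

**Lemma 5.** *We have*
$$r_{k+1}\le\begin{cases}\alpha t_{k+1}+(1-\alpha)p_k&\text{if }F=N_\alpha,\\ (1-\rho)t_{k+1}+\rho\big[(1-\alpha)t_k+\alpha p_k\big]&\text{if }F=\tilde N_\alpha.\end{cases}$$

Lemmas 3, 4 and 5 are proved in Appendices A, B and C. Together they limit how fast the eigenvalues of $\omega_1$ can decrease.

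**Lemma 6.** *With $\beta$ as in Lemma 3 and the convention $0^0=1$,*
$$p_k-p_{k+1}\le C\sum_{j=0}^k\beta^{2(k-j)}\ln(2+p_j).\tag{6}$$

*Proof.* For $F=\tilde N_\alpha$, Lemmas 3–5 give
$$p_k-C\le r_{k+1}\le(1-\rho)p_{k+1}+\rho p_k+C\ln(2+p_k).$$
Since $\rho<1$, this is (6).

For $F=N_\alpha$, put $x_{k+1}=p_k-r_{k+1}$ and $y_k=r_k-p_k$. Lemma 3 reads $x_{k+1}\le\rho y_k+C$. Lemma 5 reads $r_{k+1}-t_{k+1}\le\rho x_{k+1}$. Adding Lemma 4 at index $k+1$, we get
$$y_{k+1}\le\rho^2y_k+C\ln(2+p_{k+1}).$$
Since $y_0\le\ln n$, it follows that $y_k\le C\sum_{j\le k}\rho^{2(k-j)}\ln(2+p_j)$. Finally,
$$p_k-p_{k+1}=x_{k+1}+y_{k+1}\le(\rho+\rho^2)y_k+C\ln(2+p_k).\qquad∎$$

We can now prove the main result.

**Theorem 3.** *Fix $n\ge2$ and $h\in(0,\ln n)$. In each case below there is a constant $K$, depending only on $n$, $h$ and $F$, such that the bound holds for all $d\ge3$.*

*(a) If $F=\tilde N_\alpha$ with $\alpha\in(\frac12,1)\cup(1,\infty)$, or $F=N_\alpha$ with $\alpha\in(\frac12,1)$, then*
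$$L_\infty(h)-L_d(h)\ge d^{-K}.$$

*(b) If $F=N_{1/2}$, then*
$$L_\infty(h)-L_d(h)\ge\exp\big(-K(\ln d)^2\ln\ln d\big).$$

*(c) If $F=N_\alpha$ with $\alpha\in(0,\frac12)$, and $\nu=2\ln\rho/\ln n$, then*
$$L_\infty(h)-L_d(h)\ge\exp\big(-Kd^{\nu}\ln d\big).$$

*Proof.* Suppose first that $\alpha<1$. We prove that $\varepsilon:=\Phi(\omega)$ obeys the stated lower bound for every normalized ensemble $\omega$ on $\mathbb C^d$, whatever its entropy. By additivity and homogeneity, the bound then holds for all normalized ensembles of quantum dimension at most $d$. This suffices, because $\Phi(\omega)=L_\infty(h)-F(\omega)$ when $H(\omega)=h$.

Replace $\omega$ by its symmetrization, of dimension $D=nd$. Write $\mu_j=\lambda_j(\omega_1)$. Then $\mu_1\ge1/(nD)$ and $\mu_j=0$ for $j>D$. For $s>0$, let
$$p_k(s)=n^{-k}\sum_{j\le n^k}\ln(1+\mu_j/s).$$
If $s\ge\varepsilon$, the ensemble $\omega/s$ satisfies (4), so the numbers $p_k(s)$ satisfy (6).

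*The case $\beta<1$.* This is (a) with $\alpha<1$. By (5), $\ln(2+p_j)\le\ln(2+p_k)+(k-j)\ln n$ for $j\le k$. Hence (6) gives a constant $C_1$ such that
$$p_{k+1}(s)\ge p_k(s)-C_1\ln(2+p_k(s))\qquad(s\ge\varepsilon).\tag{7}$$
Choose $M>0$ with $M-C_1\ln(2+M)>M/n+\ln2$, and put $\theta=e^{-nM}$. The function $p_k(\cdot)$ decreases continuously and strictly from $\infty$ to $0$. Define $s_k$ by $p_k(s_k)=M$. Then $s_0=\mu_1/(e^M-1)>\theta\mu_1$.

We claim that
$$s_k\ge\varepsilon\quad\Longrightarrow\quad\mu_{n^k}>s_k\ \text{ and }\ s_{k+1}>\theta s_k.\tag{8}$$
If $\mu_{n^k}\le s_k$, then $p_{k+1}(s_k)\le M/n+\ln2$, which contradicts (7). So $\mu_{n^k}>s_k$. The first $n^k$ terms then give $p_{k+1}(\theta s_k)\ge\frac1n\ln(1+1/\theta)>M$, which proves (8).

When $n^k>D$, we have $\mu_{n^k}=0$, so (8) forces $s_k<\varepsilon$. The first index $k$ with $s_k<\varepsilon$ therefore satisfies $k\le1+\log_nD$. Applying (8) to the earlier indices yields
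$$\varepsilon>s_k>\theta^{k+1}\mu_1\ge\frac{\theta^{2+\log_nD}}{nD}\ge d^{-K}.$$

*The case $\beta\ge1$.* This covers (b) and (c). Take any $s>\varepsilon$. Let $k^*$ be the least integer with $n^{k^*}\ge2D$, so that $p_{k^*}(s)\le p_0(s)/2$. Summing (6) over $k<k^*$ and using $p_j\le p_0$, we obtain
$$p_0(s)\le C\,\Gamma\ln(2+p_0(s)),\qquad\Gamma=\sum_{k<k^*}\sum_{i\le k}\rho^{2i}\ge1.$$
Thus $p_0(s)\le C\,\Gamma\ln(2+\Gamma)$. Since $s\ge\mu_1e^{-p_0(s)}$, letting $s\downarrow\varepsilon$ gives
$$\varepsilon\ge(nD)^{-1}\exp\big(-C\,\Gamma\ln(2+\Gamma)\big).$$
If $\rho=1$, then $\Gamma\le C(\ln d)^2$. If $\rho>1$, then $\Gamma\le C\rho^{2k^*}\le Cd^\nu$. This proves (b) and (c).

*The case $\alpha>1$.* Write $\tilde L^\alpha_d$ for $L_d$ when $F=\tilde N_\alpha$. Given an ensemble of quantum dimension at most $d$, normalize and symmetrize each block, apply Theorem 2 to it, and recombine the results with the original weights. This gives
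$$\tilde L^\alpha_d(h)\le n^\rho\tilde L^{\alpha'}_{n^2d}(\ln n-h).$$
The same inequality holds with $\alpha$ and $\alpha'$ exchanged, and $1/\alpha'-1=-\rho$. Hence
$$\tilde L^\alpha_\infty(h)=n^\rho\tilde L^{\alpha'}_\infty(\ln n-h).\tag{9}$$
Subtract the two displays and apply (a) at the order $\alpha'\in(\frac12,1)$. ∎

**Corollary 1.** *In all cases of Theorem 3, no finite-dimensional ensemble attains $L_\infty(h)$. In those cases with $\alpha\ge\frac12$, quantum side information violates the bound $L^\alpha_{\max}(h)$ at every $h\in(0,\ln n)$.*

*Proof.* The function $L_d(h)$ is nondecreasing in $d$, and $L_d(h)<L_\infty(h)$ for every $d\ge3$. ∎

### A. Applications to classical-quantum channels

Let $W=(W_1,\dots,W_n)$ be a channel whose outputs are finite-dimensional density matrices, used with a uniform input. Its Holevo information is $I(W)=\ln n-H(W/n)$. With $\alpha=1/(1+\rho)$, define $E_0(0,W)=0$ and
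$$E_0(\rho,W)=\rho\ln n-\ln F(W/n),$$
where $F=N_\alpha$ for $\rho>0$ and $F=\tilde N_\alpha$ for $-1<\rho<0$. For commuting outputs, this is Gallager's function. The sandwiched branch is the one associated with strong converse exponents [14]. The Petz branch gives the achievable random coding exponent [15]
$$E_{\mathrm r}(R,W)=\max_{0\le\rho\le1}\big[E_0(\rho,W)-\rho R\big].$$

Fix $I\in(0,\ln n)$. Let $e_0(\rho)$ and $e_{\mathrm r}(R)$ be the infima of $E_0(\rho,W)$ and $E_{\mathrm r}(R,W)$ over all such channels with $I(W)=I$.

**Theorem 4.** *Let $W$ have $I(W)=I$ and quantum dimension at most $d$, where $d\ge3$. Then $E_0(\rho,W)>e_0(\rho)$ for every $\rho\in(-1,0)\cup(0,\infty)$. Moreover,*
$$E_0(\rho,W)\ge e_0(\rho)+d^{-K}\qquad(0<|\rho|<1),$$
$$E_{\mathrm r}(R,W)\ge e_{\mathrm r}(R)+\exp\big(-K(\ln d)^2\ln\ln d\big)\qquad(0\le R<I),$$
*where $K$ depends only on $n$, $I$, and $\rho$ or $R$, respectively.*

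*Proof.* Put $h=\ln n-I$. Symmetrization turns every normalized ensemble into one with uniform $X$, so $e_0(\rho)=\rho\ln n-\ln L_\infty(h)$. Therefore
$$E_0(\rho,W)-e_0(\rho)\ge\ln\frac{L_\infty(h)}{L_d(h)}\ge\frac{L_\infty(h)-L_d(h)}{L_\infty(h)}.\tag{10}$$
Theorem 3 now gives the claims about $E_0$.

The function $E_0(\cdot,W)$ is continuous and concave on $[0,1]$ [16]. A weighted direct sum of two channels with information $I$ again has information $I$. Its $E_0$ is at most the weighted average of theirs, by convexity of $-\ln$. Ky Fan's minimax theorem [17] thus gives $\rho^*\in[0,1]$ with
$$e_{\mathrm r}(R)=\max_{0\le\rho\le1}[e_0(\rho)-\rho R]=e_0(\rho^*)-\rho^*R.$$
Hence $E_{\mathrm r}(R,W)-e_{\mathrm r}(R)\ge E_0(\rho^*,W)-e_0(\rho^*)$. By (10) and Theorem 3(a) and (b), it remains to show $\rho^*>0$.

Let $\omega$ be normalized with $H(\omega)=h$, and let $\alpha\in[\frac34,1)$. Put $\tau=(\sum_x\omega_x^\alpha)^{1/\alpha}$ and $N=\operatorname{Tr}\tau\le n$. Let $(\mu_{x,i},u_{x,i})$ and $(\tau_j,v_j)$ be the eigenpairs of $\omega_x$ and $\tau$. Following Nussbaum and Szkoła [18], let $\xi$ equal $\ln(\tau_j/\mu_{x,i})$ with probability $\mu_{x,i}|\langle u_{x,i},v_j\rangle|^2$. Then
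$$\mathbb Ee^{(1-\alpha)\xi}=N,\qquad\mathbb E\xi\le h+\ln N,\qquad\mathbb Ee^{\xi}\le n^2,\qquad\mathbb Ee^{-\alpha\xi}\le1.$$
The second relation is nonnegativity of the relative entropy of $\bar\omega$ to $\tau/N$. The last uses $\omega_x^\alpha\le\tau^\alpha$.

The last two relations give $\mathbb Ee^{|\xi|/2}\le n+1$. Using $e^t\le1+t+t^2e^{|t|}$, we find a constant $C_n$, depending only on $n$, with
$$\ln N\le N-1\le(1-\alpha)(h+\ln N)+C_n(1-\alpha)^2.$$
Thus $e_0(\rho)\ge\rho I-C_n\rho^2$ for $0<\rho\le\frac13$. Since $R<I$, we have $e_{\mathrm r}(R)>0$, and so $\rho^*>0$. ∎

### B. The special cases $\tilde N_{1/2}$ and $\tilde N_\infty$

At the two ends of the sandwiched range, the boundary follows from Fano's inequality and Theorem 2. Let $f(q)$ be the Shannon entropy of $(q,\frac{1-q}{n-1},\dots,\frac{1-q}{n-1})$. This is a decreasing bijection from $[\frac1n,1]$ to $[0,\ln n]$.

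**Fact 1.** *We have $\tilde L^\infty_\infty(h)=f^{-1}(h)$, attained in dimension $1$, and $\tilde L^{1/2}_\infty(h)=nf^{-1}(\ln n-h)$, attained in dimension $n$.*

*Proof.* Apply an optimal guessing measurement. Data processing and Fano's inequality give $H(\omega)\le f(\tilde N_\infty(\omega))$. The probability vector defining $f$ attains equality. The derivation of (9) also applies at $\alpha=\frac12$, which gives the second value.

To attain it, let $(q_1,\dots,q_n)$ be the vector defining $f$, with $q_1=f^{-1}(\ln n-h)$. Put $\psi_x=\sum_j\sqrt{q_j}\,e^{2\pi ijx/n}|j\rangle$ and $\omega_x=\psi_x\psi_x^*/n$. Then $H(\omega)=h$, and the choice $\sigma=|1\rangle\langle1|$ gives $\tilde N_{1/2}(\omega)\ge nq_1$. ∎

Thus, for $h\in(0,\ln n)$ and $\alpha\in[\frac12,1)\cup(1,\infty]$, the sandwiched boundary is attained in finite dimension if and only if $\alpha\in\{\frac12,\infty\}$.

## IV. Conclusion

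For the orders in Theorem 3, the binary side information of [1] cannot be replaced by a quantum system of any finite dimension. When $\alpha>\frac12$, the loss is at least inverse polynomial in that dimension. The exponent $K$ depends on the supporting line in Lemma 1 and is not evaluated here. We have not determined $L_\infty$ outside Fact 1, and we do not prove matching upper bounds on the gaps.

## Appendix A: Proof of Lemma 3

Let $m=n^k$, and enlarge the space if necessary so that its dimension is at least $m$. Write $\omega_x=\sum_j\mu_ju_{x,j}u_{x,j}^*$, with orthonormal eigenvectors and $\mu_1\ge\mu_2\ge\cdots$.

Adjoin $nm$ new orthonormal vectors $e_{x,j}$, $j\le m$. Form $\omega'_x$ by replacing each term with $j\le m$ by $w_{x,j}w_{x,j}^*$, where
$$w_{x,j}=\sqrt{\mu_j+\beta}\,u_{x,j}+e_{x,j}.$$
The vector $w_{x,j}$ is an eigenvector of $\omega'_x$ with eigenvalue $\mu_j+\beta+1$. The total trace increases by $nm(1+\beta)$.

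*The value of $F$ does not decrease.* Use $\tau\oplus0$ in (1) or (2). In the sandwiched case $\beta=0$, so the compression of $\omega'_x$ to the old space is $\omega_x$. In the Petz case, the compression of $(\omega'_x)^\alpha$ has the same eigenvectors as $\omega_x^\alpha$. For $j\le m$, its eigenvalue is $(\mu_j+\rho)(\mu_j+\rho+1)^{\alpha-1}$. This is at least $\mu_j^\alpha$, because
$$\mu_j^\alpha(\mu_j+\rho+1)^{1-\alpha}\le\alpha\mu_j+(1-\alpha)(\mu_j+\rho+1)=\mu_j+\rho.$$
In both cases, $F(\omega')\ge F(\omega)$.

*The change in entropy.* For $c\ge1$ and $\mu\ge0$, we have $-(\mu+c)\ln(\mu+c)+\mu\ln\mu\le-c\ln(1+\mu)$. Hence
$$\sum_x\big[S(\omega'_x)-S(\omega_x)\big]\le-nm(1+\beta)p_k.\tag{11}$$

Let $\Pi_x=\sum_{j\le m}u_{x,j}u_{x,j}^*$ and $Z=\bar\omega+\beta\sum_x\Pi_x$. Parts 1 and 2 of Lemma 2, with $c=1+n\beta$, give
$$S(Z)\ge S(\bar\omega)-nm(\beta r_k+C).\tag{12}$$

Let $A$ be the matrix with columns $\sqrt{\mu_j+\beta}\,u_{x,j}$ for $j\le m$ and $\sqrt{\mu_j}\,u_{x,j}$ for $j>m$. Then $AA^*=Z$. Adding $e_{x,j}$ to the corresponding columns produces a matrix $A'$ with
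$$A'A'^*=\bar\omega',\qquad A'^*A'=A^*A+P,$$
where $P$ is a projection of rank $nm$. Part 3 of Lemma 2 and the inequality $\mathbf 1+Z\le(1+n\beta)(\mathbf 1+\bar\omega)$ yield
$$S(\bar\omega')\ge S(Z)-G_{nm}(Z)-nm\ge S(Z)-nm(r_{k+1}+C).\tag{13}$$

Combining (3), (4) and (11)–(13), we obtain
$$0\le\Phi(\omega')\le1+|a|nm(1+\beta)+b\,nm\big[-(1+\beta)p_k+\beta r_k+r_{k+1}+C\big].$$
Dividing by $b\,nm$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $m=n^k$ and $\tau_j=\lambda_j(\tau)$. Let $l$ be the number of indices $j\le m$ with $\tau_j\ge1$. If $l=0$, then $t_k\le\ln2$ and we are done.

Otherwise, let $P$ project onto orthonormal eigenvectors $v_1,\dots,v_l$ belonging to $\tau_1,\dots,\tau_l$. Put
$$\omega'=(\omega_1+P,\omega_2,\dots,\omega_n),\qquad g=\frac1l\Big(\sum_{j\le l}\ln\tau_j-G_l(\omega_1)\Big).$$
We first prove that
$$F(\omega')-F(\omega)\ge e^{-2}\,l\,e^{(1-\alpha)g}.\tag{14}$$
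In both cases we keep $\tau$ fixed in (1) or (2). Negative powers, logarithms and derivatives at the matrix $Z$ below are taken on its support, which contains every $v_j$ with $j\le l$.

*The sandwiched case.* Let $Z=\tau^{\rho/2}(\omega_1+P)\tau^{\rho/2}$. Concavity of $\operatorname{Tr}(\cdot)^\alpha$, followed by Jensen's inequality, gives
$$F(\omega')-F(\omega)\ge\sum_{j\le l}\tau_j^\rho\langle v_j,Z^{\alpha-1}v_j\rangle\ge l\exp\Big(\frac1l\Big[\rho\sum_{j\le l}\ln\tau_j-(1-\alpha)\operatorname{Tr}P\ln Z\Big]\Big).$$
By the inequalities of Ky Fan and Horn,
$$\operatorname{Tr}P\ln Z\le\sum_{j\le l}\ln\lambda_j(Z)\le\rho\sum_{j\le l}\ln\tau_j+G_l(\omega_1).$$
Since $\alpha\rho=1-\alpha$, (14) follows.

*The Petz case.* Let $Z=\omega_1+P$, and let $\mathcal D$ be the derivative of the matrix function $(\cdot)^\alpha$ at $Z$. Operator monotonicity makes $\mathcal D$ a positive map. Operator concavity gives $Z^\alpha-\omega_1^\alpha\ge\mathcal D(P)$. Using $\tau^{1-\alpha}\ge\tau_j^{1-\alpha}v_jv_j^*$ for each $j$, we get
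$$F(\omega')-F(\omega)\ge\frac1\alpha\operatorname{Tr}\tau^{1-\alpha}\mathcal D(P)\ge\frac1\alpha\sum_{j\le l}\tau_j^{1-\alpha}\langle v_j,\mathcal D(v_jv_j^*)v_j\rangle.\tag{15}$$

Fix $j$. Let $\xi,\xi'$ be independent, each with the spectral distribution of $\ln Z$ in the vector $v_j$. In an eigenbasis of $Z$, the map $\mathcal D$ multiplies entries by the divided differences $(z^\alpha-z'^\alpha)/(z-z')$ [13]. These are at least $\alpha\max(z,z')^{\alpha-1}$. With $c=1-\alpha$, it follows that
$$\frac1\alpha\langle v_j,\mathcal D(v_jv_j^*)v_j\rangle\ge\mathbb Ee^{-c\max(\xi,\xi')}=:e^{-cu_0}.$$
Markov's inequality gives $\Pr(\xi\le u)^2\le e^{c(u-u_0)}$. Therefore
$$u_0-\mathbb E\xi\le\int_{-\infty}^{u_0}\Pr(\xi\le u)\,du\le\frac2c.$$
The $j$th term on the right of (15), including the factor $1/\alpha$, is thus at least
$$e^{-2}\exp\big(c[\ln\tau_j-\langle v_j,(\ln Z)v_j\rangle]\big).$$
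Since $\operatorname{Tr}P\ln Z\le G_l(\omega_1)$, the arithmetic-geometric mean inequality gives (14).

*Completion.* Part 3 of Lemma 2 gives $H(\omega')-H(\omega)\le G_l(\bar\omega)+l\le m(r_k+1)$. The trace increases by $l\le m$. By (3), (4) and (14),
$$l\,e^{(1-\alpha)g}\le Cm(1+r_k).$$
Taking logarithms and using $l\ln(m/l)\le m$, we obtain $lg\le Cm\ln(2+r_k)$. Finally,
$$mt_k\le m\ln2+\sum_{j\le l}\ln\tau_j=m\ln2+lg+G_l(\omega_1)\le m\big[p_k+C\ln(2+r_k)\big].$$
The bound $r_k\le np_k+\ln n$ from (5) completes the proof. ∎

## Appendix C: Proof of Lemma 5

Let $m=n^k$.

*The Petz case.* Factor $J\Lambda^{1/2}=(J\Lambda^{\alpha/2})\Lambda^{(1-\alpha)/2}$. The squared singular values of these three matrices are $\lambda_j(\bar\omega)$, $\lambda_j(\tau)^\alpha$ and $\lambda_j(\Lambda)^{1-\alpha}$. Horn's inequality and part 4 of Lemma 2 give
$$G_{nm}(\bar\omega)\le\alpha G_{nm}(\tau)+(1-\alpha)\,nG_m(\omega_1).$$
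Divide by $nm$.

*The sandwiched case.* Work on the support of $\bar\omega$. The matrix $T=\tau^\rho$ maximizes
$$\frac1\alpha\sum_x\operatorname{Tr}\big(\omega_x^{1/2}T\omega_x^{1/2}\big)^\alpha-\rho\operatorname{Tr}T^{1/\rho}$$
over $T\ge0$.

This maximizer is invertible. Suppose instead that $Tv=0$ for a unit vector $v$, and replace $T$ by $T+\delta vv^*$. Since $\omega_x^{1/2}v\ne0$ for some $x$, the first term gains at least a positive multiple of $\delta$ for small $\delta>0$. The second term loses $\rho\delta^{1/\rho}=o(\delta)$, because $\rho<1$. This contradicts maximality.

Consequently $Z_x=\omega_x^{1/2}T\omega_x^{1/2}$ has the same support as $\omega_x$, and the objective is differentiable at $T$. With powers taken on supports, stationarity reads
$$\sum_x\omega_x^{1/2}Z_x^{\alpha-1}\omega_x^{1/2}=\tau^{1-\rho}.$$
Put $Z=\bigoplus_xZ_x$ and $B=J\Lambda^{1/2}Z^{(\alpha-1)/2}$. Then $BB^*=\tau^{1-\rho}$ and $J\Lambda^{1/2}=BZ^{(1-\alpha)/2}$. Since $1-\alpha=\alpha\rho$, Horn's inequality and part 4 of Lemma 2 give
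$$G_{nm}(\bar\omega)\le(1-\rho)G_{nm}(\tau)+\rho\,G_{nm}(Z^\alpha).\tag{16}$$

The same two tools, applied to $\tau^{\rho/2}\omega_x^{1/2}$, give
$$G_j(Z_x^\alpha)\le\varphi(j):=(1-\alpha)G_j(\tau)+\alpha G_j(\omega_1).$$
The sequence $\varphi$ is concave, since its increments are nonincreasing. For some nonnegative integers $m_x$ with sum $nm$,
$$G_{nm}(Z^\alpha)=\sum_xG_{m_x}(Z_x^\alpha)\le\sum_x\varphi(m_x)\le n\varphi(m).$$
Substitute this into (16) and divide by $nm$. ∎
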